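# On Bernstein-type inequalities for the variation of martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein-type inequality of Dzhaparidze and van Zanten bounds the maximum of a locally square integrable martingale on the event that a certain second-order process stays below a given level. We prove that the maximum may be replaced by the $q$-variation, $q>2$, with the same exponent and the same second-order process, at the price of a constant factor depending only on $q$. The bound holds in every separable Hilbert space and carries an additional factor that tends to zero as the deviation grows. Up to a constant, it is attained by Brownian motion in the sub-Gaussian case, and otherwise by the compensated Poisson process at its lattice points. A companion inequality for sums of increments contains the original result, including its constant 2.

*Keywords:* Locally square integrable martingale; Bernstein inequality; $q$-variation; Lépingle inequality; Missing factor

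## 1. Introduction

Exponential inequalities for martingales usually control the distance of a path from its starting point. In pathwise integration, or when a sample is cut into segments after the data have been seen, one has to control many increments at once, over intervals whose endpoints are not stopping times. In this paper we show that this can be done without loss in the exponent.

Let $M_n=\xi_1+\cdots+\xi_n$ be a square integrable martingale with respect to a filtration $\{\mathscr F_n\}$. For $a\ge0$ put

$$H^a_n=\sum_{i=1}^n|\xi_i|^2 1_{\{|\xi_i|>a\}}+\sum_{i=1}^nE(|\xi_i|^2\mid\mathscr F_{i-1}).$$

Dzhaparidze and van Zanten (2001, Theorem 3.3) proved for real martingales, in discrete as well as continuous time, that $M^*_\tau=\sup_{t\le\tau}|M_t|$ satisfies

$$P(M^*_\tau\ge z,\ H^a_\tau\le L)\le2e^{-I(z,L)},\qquad I(z,L)=\frac{z^2}{2L}\psi\Big(\frac{az}{L}\Big), \tag{1.1}$$

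for all finite stopping times $\tau$ and $z,L>0$. Here $\psi(x)=2x^{-2}\int_0^x\log(1+y)\,dy$ and $\psi(0)=1$. If the jumps are bounded by $a$, this is the inequality of Freedman (1975), which extends that of Bennett (1962).

We replace $M^*_\tau$ by the $q$-variation and by the largest sum of $n$ increments,

$$V_q=\sup_{m,\ t_0\le\dots\le t_m\le\tau}\Big(\sum_{i=1}^m|M_{t_i}-M_{t_{i-1}}|^q\Big)^{1/q},\qquad W_n=\sup_{s_1\le t_1\le\dots\le s_n\le t_n\le\tau}\ \sum_{i=1}^n|M_{t_i}-M_{s_i}|.$$

Note that $M^*_\tau\le W_1\le V_q$. Our bounds are expressed in terms of

$$B(z,L)=\min\Big\{1,\frac{2\sqrt{L+az}}{z}\Big\}e^{-I(z,L)},\qquad \rho^2=\frac{az}{\log(1+az/L)}, \tag{1.2}$$

with $\rho^2=L$ if $a=0$. One always has $L\le\rho^2\le L+az/2$. The main result, Theorem 3.4, applies to locally square integrable martingales that start from zero and take values in a separable Hilbert space. It states that for $q>2$

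$$P(V_q\ge z,\ H^a_\tau\le L)\le C_q\,B(z,L), \tag{1.3}$$

where $C_q$ depends on $q$ only. For fixed $q$, the constant can be replaced by $22+o(1)$ as $I(z,L)\to\infty$. Thus (1.3) concerns a larger event than (1.1), and its right-hand side is smaller once $z$ is large compared with $\sqrt L$ and $a$. The same theorem gives

$$P\big(M^*_\tau\ge z\ \text{ or }\ W_n\ge z+12\rho\sqrt n\text{ for some }n;\ \ H^a_\tau\le L\big)\le2B(z,L), \tag{1.4}$$

which implies (1.1) for all values of the parameters.

Earlier work has refined bounds like (1.1) in several ways. Delyon (2009) and Fan et al. (2017) replaced $H^a$ by smaller processes in one-sided inequalities in discrete time, and Howard et al. (2020) obtained general line-crossing versions. These results concern the value of the martingale at a single time. They neither contain ours nor follow from them. The first factor in $B$ is a "missing factor" in the sense of Talagrand (1995). For martingales such factors were obtained by Bentkus (2004) and Pinelis (2006), under bounds on the individual differences. For vector martingales with bounded differences, Pinelis (1994) proved the dimension-free Bennett inequality, and Juškevičius and Šileikis (2026) proved a comparison with the Gaussian tail. Our treatment of $M^*$ in Lemma 3.1 adapts the methods of these authors and serves as a first step.

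The $q$-variation is usually estimated by the moment inequality of Lépingle (1976); see also Pisier and Xu (1988) and Zorin-Kranich (2020). Bednorz and Łochowski (2015) proved concentration inequalities for the related truncated variation, for diffusions among other processes. When such estimates are turned into tail bounds, their constants enter the exponent. For Brownian motion, Gaussian concentration gives the right leading term, but only after centring at the mean, which costs a factor of the form $\exp(cz/\sqrt L)$. As far as we know, an inequality for $V_q$ with the exact exponent $I$ and a bounded prefactor is new even for the class of real martingales with bounded jumps.

We use the language of the general theory of processes, as in Jacod and Shiryaev (1987). Section 2 provides the supermartingale inequalities. Section 3 contains the main theorem and its sub-Gaussian, Fuk–Nagaev and bounded-jump versions. In Section 4 we show that $B$ has the right order when $a=0$ or $(L+az)/a^2$ is an integer, and that $q=2$ cannot be allowed. We have not optimized $C_q$ or the constants 12 and 22.

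## 2. Supermartingale inequalities

All processes live on a stochastic basis satisfying the usual conditions. Throughout, $M$ is a càdlàg locally square integrable martingale with $M_0=0$. The brackets $[M]$ and $\langle M\rangle$ are the sums of the brackets of its coordinates in an orthonormal basis. We fix $a\ge0$ and write

$$H_t=H^a_t=\sum_{s\le t}|\Delta M_s|^21_{\{|\Delta M_s|>a\}}+\langle M\rangle_t .$$

In this section $M$ takes values in $\mathbb R^d$.

For a function $U(y,l)$ on $\mathbb R^d\times\mathbb R$, let $\nabla U$ and $\nabla^2U$ denote derivatives in $y$, and $\dot U$ the derivative in $l$. We call $U$ *admissible* if it is nonnegative, vanishes for $l\le0$, and has the following properties on the half-space $l>0$. It is of class $C^2$ and convex in $l$, its first derivatives are bounded on bounded sets, and

$$\nabla^2U\le2\dot U\cdot\mathrm{Id}, \tag{2.1}$$

$$U\big(y+x,\,l-|x|^21_{\{|x|>a\}}\big)\le U(y,l)+\nabla U(y,l)\cdot x+\dot U(y,l)|x|^2,\qquad x\in\mathbb R^d. \tag{2.2}$$

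Whenever we define a function of $(y,l)$ by a formula, the formula is meant for $l>0$, and the function is zero for $l\le0$. The next theorem is a version of the method of special functions, cf. Burkholder (1988).

**Theorem 2.1.** *Let $U$ be admissible and $L>0$. Let $S\le T$ be stopping times and let $y$ be an $\mathscr F_S$-measurable random vector. Then, on $\{S<\infty\}$,*

$$E\big(U(y+M_T-M_S,\,L-H_T)1_{\{T<\infty\}}\mid\mathscr F_S\big)\le U(y,L-H_S). \tag{2.3}$$

**Proof.** Both sides vanish where $H_S\ge L$. After shifting time by $S$ and restricting to $\mathscr F_S$-measurable sets, we may assume that $S=0$, that $y$ is bounded, and that $L$ is replaced by a bounded $\mathscr F_0$-measurable variable $l>0$. Put

$$Y=y+M,\qquad R=l-H,\qquad Z=U(Y,R),\qquad \hat R=R_--\Delta\langle M\rangle .$$

Let $h=\nabla U(Y_-,\hat R)$ and $c=\dot U(Y_-,\hat R)$ on $\{\hat R>0\}$, and let both be zero elsewhere. These processes are predictable and locally bounded, so

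$$K=Z_0+\int h\cdot dM+\int c\,d([M]-\langle M\rangle)$$

is a local martingale. We show that $D=K-Z$ is nondecreasing.

Consider first the jumps. We have $R=\hat R-|\Delta M|^21_{\{|\Delta M|>a\}}$. Where $\hat R>0$, inequality (2.2) and convexity in $l$ give

$$Z\le U(Y_-,\hat R)+h\cdot\Delta M+c|\Delta M|^2,\qquad U(Y_-,\hat R)+c\,\Delta\langle M\rangle\le Z_- ,$$

so that $\Delta Z\le\Delta K$. Where $\hat R\le0$ we have $Z=0$ and $\Delta K=0$. Hence $\Delta D\ge0$ everywhere.

Let $\zeta=\inf\{t:R_t\le0\}$. From $\zeta$ on, $D$ is constant. On compact subintervals of $[0,\zeta)$ we apply Itô's formula to $Z$. There the integrand $h-\nabla U(Y_-,R_-)$ vanishes off the predictable thin set $\{\Delta\langle M\rangle>0\}$ and is pathwise $O(\Delta\langle M\rangle)$. Its integral with respect to $M$ is therefore the absolutely convergent sum of its jumps. It follows that $D$ has finite variation on these intervals. Since $c=\dot U(Y_-,R_-)$ outside a countable set of times, the integrals with respect to the continuous part of the increasing process $\langle M\rangle$ cancel. The continuous part of $D$ is thus

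$$\int\dot U(Y_-,R_-)\,d\langle M^c\rangle-\frac12\sum_{i,j}\int\partial_{ij}U(Y_-,R_-)\,d\langle M^{i,c},M^{j,c}\rangle ,$$

where $M^c$ is the continuous martingale part of $M$. This is nondecreasing by (2.1).

We conclude that $0\le Z\le K$. So $K$ is a nonnegative supermartingale, and $E(Z_T1_{\{T<\infty\}}\mid\mathscr F_0)\le K_0=Z_0$. □

Our first admissible functions are built from a reference martingale $\Pi$. If $a>0$, let $\Pi_l=aN_{l/a^2}-l/a$, where $N$ is a standard Poisson process. If $a=0$, let $\Pi$ be a standard Brownian motion. In both cases $\Pi$ has generator

$$\mathscr Af(u)=\int_0^1(1-s)f''(u+sa)\,ds,$$

and $Ee^{\theta\Pi_l}=e^{\varphi(\theta)l}$ for $\theta>0$, where

$$\varphi(\theta)=\theta^2\int_0^1(1-s)e^{s\theta a}\,ds\ge\frac{\theta^2}2 .$$

For $a>0$ this is $\varphi(\theta)=(e^{\theta a}-1-\theta a)/a^2$.

The cubic test functions below go back to Eaton (1974). The passage from one dimension to several uses the same convexity property as Juškevičius and Šileikis (2026, Lemmas 4 and 6).

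**Lemma 2.2.** *Let $p(u)=e^{\theta u}$ with $\theta>0$, or $p(u)=(u-b)_+^3$ with $b\in\mathbb R$, and put $f(u,l)=Ep(u+\Pi_l)$. Then*

$$U_p(y,l)=f(|y|,l)+f(-|y|,l)$$

*is admissible. So is $\cosh(\theta|y|)e^{\varphi(\theta)l}-1$.*

**Proof.** We first show that $f$ is admissible for $d=1$. Primes denote derivatives in $u$. The required regularity follows by differentiating the Poisson series or the Gaussian integral. The functions $f,f',f''$ are nonnegative, and $f''$ is nondecreasing and convex in $u$. Hence $\dot f=\mathscr Af\ge f''/2$, which is (2.1). Also $\dot f(u,l)=E\mathscr Ap(u+\Pi_l)$, and $\mathscr Ap$ is convex. By Jensen's inequality $\dot f$ is nondecreasing in $l$, so $f$ is convex in $l$.

For $x\le a$, Taylor's formula gives

$$f(u+x,l)-f(u,l)-xf'(u,l)=x^2\int_0^1(1-s)f''(u+sx,l)\,ds\le x^2\dot f(u,l).$$

Since $f$ is nondecreasing in $l$, this proves (2.2) for all $x\le a$. For $x>a$ and $l\le x^2$, (2.2) is trivial. For $x>a$ and $l>x^2$ we show that $f(u+x,l-x^2)\le f(u,l)+xf'(u,l)$. As $\Pi$ has stationary independent increments, it suffices to prove

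$$p(u+x)\le E\chi(u+\Pi_{x^2})\quad\text{for all }u,\qquad\text{where }\chi=p+xp'. \tag{2.4}$$

Let $\xi$ be standard normal and $\chi_s(u)=E\chi(u+\sqrt{x^2-s}\,\xi)$. Since $\chi'$ is convex, $\chi_s''$ is nondecreasing for $s<x^2$. Hence

$$\frac d{ds}E\chi_s(u+\Pi_s)=E\big(\mathscr A\chi_s-\tfrac12\chi_s''\big)(u+\Pi_s)\ge0 .$$

It is therefore enough to prove (2.4) with $x\xi$ in place of $\Pi_{x^2}$. For exponential $p$ this is the inequality $e^{w-w^2/2}\le1+w$, $w\ge0$. For cubic $p$, the right-hand side minus the left-hand side equals $3x^3\int_{(b-u)/x}^\infty\kappa(w)\,dw$, where

$$\kappa(w)=E(\xi-w)_+^2+2E(\xi-w)_+-(1-w)_+^2 .$$

Clearly $\kappa>0$ on $[1,\infty)$. For $w\le1$ we have $\kappa(w)=2E(w-\xi)_+-E(w-\xi)_+^2$. So $\kappa$ and $\kappa'$ vanish at $-\infty$, and $\kappa''=2(\phi-\Phi)$ on $(-\infty,1)$, with $\phi$ and $\Phi$ the normal density and distribution function. The ratio $\Phi(w)/\phi(w)=\int_0^\infty e^{ws-s^2/2}ds$ increases from zero, so on $(-\infty,1]$ the function $\kappa$ is first convex and then concave. It is nonnegative on the convex part, hence at both ends of the concave part, hence everywhere. This proves (2.4).

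Now let $F(u,l)=f(u,l)+f(-u,l)$. It is admissible for $d=1$ and even in $u$, so $U_p(y,l)=F(|y|,l)$ has the required regularity. Since $F''$ is even and convex, it is nondecreasing for $u\ge0$. Therefore $F'(u,l)/u$ is nondecreasing for $u>0$ and does not exceed $F''(u,l)$. The eigenvalues of $\nabla^2U_p$ are $F''$ and, if $d>1$, $F'/u$, evaluated at $u=|y|$. This gives (2.1).

It also follows that $F(\sqrt w,l)$ is convex in $w\ge0$. Write $x\cdot y=(2\alpha-1)|x||y|$ with $\alpha\in[0,1]$. Then $|y+x|^2=\alpha(|y|+|x|)^2+(1-\alpha)(|y|-|x|)^2$, so that for every $l'$

$$U_p(y+x,l')\le\alpha F(|y|+|x|,l')+(1-\alpha)F(|y|-|x|,l').$$

Take $l'=l-|x|^21_{\{|x|>a\}}$ and apply (2.2) for $F$ to both terms. Since $(2\alpha-1)|x|F'(|y|,l)=\nabla U_p(y,l)\cdot x$, we get (2.2) for $U_p$.

In particular, $\cosh(\theta|y|)e^{\varphi(\theta)l}$ is admissible. We may subtract 1 on $l>0$ if the right-hand side of (2.2) for this function is always at least 1. With $u=\theta|y|$ and $w=\theta|x|$, it is at least $e^{\varphi(\theta)l}$ times

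$$\cosh u-w\sinh u+\tfrac12w^2\cosh u\ \ge\ \tfrac12\big(\cosh u+1/\cosh u\big)\ \ge\ 1.\qquad\square$$

To handle many increments we use Huber's function. For $r>0$ it is defined by $g(y)=|y|^2/(2r)$ if $|y|\le r$, and $g(y)=|y|-r/2$ otherwise.

**Corollary 2.3.** *Let $\theta,r>0$ and $\gamma=(1+1/(\theta r))\varphi(\theta)$. Then (2.3) holds for $U(y,l)=\exp(\theta g(y)+\gamma l)$.*

**Proof.** The gradient of $g$ is bounded by 1 and is $1/r$-Lipschitz. By mollification, $g$ is a uniform limit of smooth functions with the same two properties, and (2.3) passes to such limits. So it suffices to check admissibility when $g$ is such a smooth function.

We have $\nabla^2U\le(\theta^2+\theta/r)U\cdot\mathrm{Id}\le2\gamma U\cdot\mathrm{Id}$, which is (2.1). If $|x|\le a$, then $U(y+sx,l)\le e^{s\theta a}U(y,l)$ for $s\in[0,1]$. The remainder in Taylor's formula is then at most

$$(\theta^2+\theta/r)|x|^2U(y,l)\int_0^1(1-s)e^{s\theta a}ds=\gamma|x|^2U(y,l),$$

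which gives (2.2). For $|x|>a$ we use the inequality $e^{w-w^2/2}\le1+w+w^2/2$, $w\in\mathbb R$, as do Dzhaparidze and van Zanten (2001). Put $w=\theta\nabla g(y)\cdot x$. Then $w^2\le\theta^2|x|^2$ and

$$\theta\big(g(y+x)-g(y)\big)-\gamma|x|^2\le w+\frac{\theta}{2r}|x|^2-\gamma|x|^2\le w-\frac{w^2}2 .$$

The left-hand side of (2.2) is therefore at most $U(y,l)(1+w+\gamma|x|^2)$, as required. □

## 3. Locally square integrable martingales

From now on $M$ takes values in a separable Hilbert space and $\tau$ is a finite stopping time. Given $z,L>0$, we write $I=I(z,L)$, $B=B(z,L)$ and

$$\sigma^2=L+az,\qquad\beta=\min\{1,2\sigma/z\},\qquad\lambda=\frac1a\log\Big(1+\frac{az}L\Big),\qquad\Lambda=\lambda z,\qquad v=\varphi(\lambda)L,$$

with $\lambda=z/L$ if $a=0$. Then $I=\sup_{\theta>0}(\theta z-\varphi(\theta)L)=\Lambda-v$. Moreover $B=\beta e^{-I}$, $\rho^2=z/\lambda$ and $\lambda\rho=\sqrt\Lambda$, and $\rho$ is nondecreasing in $z$. From $\log(1+x)\ge2x/(2+x)\ge x/(1+x)$ for $x\ge0$, and from $2\varphi(\lambda)\le\lambda\varphi'(\lambda)=\Lambda/L$, we obtain

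$$\frac1\lambda+\frac a2\le\frac{\sigma^2}z,\qquad v\le\frac{z^2}{\sigma^2}\le\Lambda,\qquad v\le\frac\Lambda2\le I\le\Lambda,\qquad\beta\ge\min\Big\{1,\frac2{\sqrt\Lambda}\Big\}. \tag{3.1}$$

Since $I(z',L')\ge\lambda z'-\varphi(\lambda)L'$, we have for $0<z'\le z$ and $0<L'\le L$

$$B(z',L')\le\min\{1,\beta z/z'\}\exp\big(-I+\lambda(z-z')-\varphi(\lambda)(L-L')\big). \tag{3.2}$$

Under the measure with density $\exp(\lambda\Pi_L-v)$, the variable $\Pi_L-z$ has the law of $\Pi_{\sigma^2}$. Hence, for measurable $G\ge0$,

$$EG(\Pi_L-z)=e^{-I}E\big(G(\Pi_{\sigma^2})e^{-\lambda\Pi_{\sigma^2}}\big). \tag{3.3}$$

We shall bound $P(F\ge w,\ H_\tau\le L)$, with $F=M^*_\tau$ or $F=W_n$, by continuous functions of $(w,L)$. By continuity it suffices to bound $P(F>w,\ H_\tau<L)$. For this we may assume that $M$ is finite-dimensional. Indeed, projecting on the first $d$ coordinates does not increase $H$, and the value of $F$ for the projection increases to its value for $M$ as $d\to\infty$. These reductions are understood in the next three proofs.

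For $\varepsilon>0$ we use the stopping times

$$T_0=0,\qquad T_{k+1}=\inf\{t>T_k:|M_t-M_{T_k}|\ge\varepsilon\}. \tag{3.4}$$

They tend to infinity because $M$ is càdlàg.

**Lemma 3.1.** (i) *If $M$ is finite-dimensional and $S$ is a stopping time, then on $\{S<\infty,\ H_S<L\}$*

$$P\big(|M_t-M_S|\ge z\text{ and }H_t<L\text{ for some }t\ge S\mid\mathscr F_S\big)\le2B(z,L-H_S).$$

(ii) *If $2B<1$, then $P(M^*_\tau\ge z,\ H_\tau\le L)\le1.97B$.*

**Proof.** (i) Apply Theorem 2.1 to $U_p$, with $y=0$ and $T=\inf\{t\ge S:|M_t-M_S|\ge z\}$. By Jensen's inequality, $U_p(y,l)\ge p(z)$ for $|y|\ge z$ and $l>0$. So if $p(z)>0$, the conditional probability is at most $2f(0,L-H_S)/p(z)$. Outside one null set this holds for all rational values of the parameters $\theta$ and $b<z$, and by continuity for all values. It is therefore enough to prove, for all $z,L>0$, that

$$\inf_p\frac{Ep(\Pi_L)}{p(z)}\le\min\{1,\,1.92\,\sigma/z\}\,e^{-I}. \tag{3.5}$$

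For $p(u)=e^{\lambda u}$ the ratio is $e^{-I}$. For cubic $p$ with $b=z-3/\lambda$, it equals $e^{-I}E\omega(\lambda\Pi_{\sigma^2})$ by (3.3), where $\omega(x)=(1+x/3)_+^3e^{-x}$. This function is unimodal, with maximum 1 and integral $2e^3/9$.

Let $a>0$. We recall the classical fact that the atoms of a Poisson law with mean $m$ are at most $(2em)^{-1/2}$. Indeed, the maximum of $m^{k+1/2}e^{-m}/k!$ over $m$ is $(2e)^{-1/2}$ for $k=0$, and the ratio of the maxima for $k$ and $k-1$ is $k^{-1}\exp\int_{k-1/2}^{k+1/2}\log x\,dx\le1$. The sum of $\omega$ over a lattice of span $\lambda a$ is at most $1+2e^3/(9\lambda a)$. Taking $m=\sigma^2/a^2$ and using (3.1), we find

$$E\omega(\lambda\Pi_{\sigma^2})\le\frac1{\sigma\sqrt{2e}}\Big(\frac{2e^3}{9\lambda}+a\Big)\le\frac{2e^3}{9\sqrt{2e}}\,\frac\sigma z\le1.92\,\frac\sigma z .$$

For $a=0$ the same bound holds, because the density of $\Pi_{\sigma^2}$ is at most $1/(\sigma\sqrt{2\pi})$. This proves (3.5).

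(ii) If $\beta<1$, the argument above with $S=0$ gives the bound $1.92B$. Let $\beta=1$. Then $v\le4$ by (3.1), and $I>\log2$. Put $u=e^{-v}$. The last function of Lemma 2.2, with $\theta=\lambda$, bounds the probability by

$$\frac{e^v-1}{\cosh\Lambda-1}=2e^{-I}\frac{1-u}{(1-e^{-\Lambda})^2}.$$

Here $e^{-\Lambda}=ue^{-I}\le u\min\{u,1/2\}$. For $u\ge1/2$ the last fraction is at most $(1-u)/(1-u/2)^2\le8/9$. For $e^{-4}\le u\le1/2$ it is at most $1/(1+u-u^2-u^3)$. This denominator is concave and exceeds $1.017$ at both endpoints. Since $2/1.017<1.97$, the assertion follows. □

Next we free the left endpoint of the increment. This costs only a constant, because each new starting point uses up part of the allowance $L$.

**Lemma 3.2.** *For all $z,L>0$ we have $P(W_1\ge z,\ H_\tau\le L)\le21B$.*

**Proof.** If $\Lambda\le3$, then $21B\ge21e^{-3}>1$ by (3.1). Let $\Lambda>3$. Take $\varepsilon=1/\lambda$ in (3.4) and put $z'=z-\varepsilon=z(1-1/\Lambda)$. Define

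$$e_k=E\big(e^{-\varphi(\lambda)H_{T_k}}1_{\{T_k<\infty,\,H_{T_k}<L\}}\big).$$

Theorem 2.1, applied to $\cosh(\lambda|y|)e^{\varphi(\lambda)l}$ between $T_k$ and $T_{k+1}$, gives $e_{k+1}\cosh1\le e_k$. Hence $e_k\le(\cosh1)^{-k}$.

On $\{W_1>z,\ H_\tau<L\}$ there are $s\le t\le\tau$ with $|M_t-M_s|>z$. If $T_k\le s<T_{k+1}$, then $|M_t-M_{T_k}|>z'$ and $H_t<L$. Note that $\min\{1,\beta z/z'\}\le4\beta/3$, since $\beta<1$ forces $\Lambda>4$. By Lemma 3.1(i) and (3.2), the probability of the event is at most

$$\sum_{k\ge0}2\cdot\frac43\,e\,B\,e_k\le\frac{8e}{3(1-1/\cosh1)}B<21B.\qquad\square$$

For sums of increments we approximate $M$ uniformly by a path of finite variation, obtained by repeated projection onto a ball. Approximations of this kind underlie the theory of truncated variation; see Łochowski and Miłoś (2013). The recursion is also the projected gradient algorithm of Zinkevich (2003), and the use of such algorithms for martingale tail bounds was developed by Rakhlin and Sridharan (2017). Corollary 2.3 lets us estimate the length of the approximating path while keeping the exponent $I$.

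**Theorem 3.3.** *For all $n\ge1$, $z,L>0$ and $u\ge0$,*

$$P\big(W_n\ge z+2\rho\sqrt n+u,\ H_\tau\le L\big)\le e^{-I-\lambda u}. \tag{3.6}$$

**Proof.** Fix $r,\varepsilon>0$. Let $T_k$ be given by (3.4), and let $g,\gamma,U$ be as in Corollary 2.3 with $\theta=\lambda$. Put $Y_0=0$. For $k\ge1$ with $T_k<\infty$, put $X_k=Y_{k-1}+M_{T_k}-M_{T_{k-1}}$, let $Y_k$ be the point of the ball $\{|y|\le r\}$ nearest to $X_k$, and let $\alpha_k=|X_k-Y_k|$. By the definition of $g$,

$$g(X_k)=g(Y_k)+\alpha_k. \tag{3.7}$$

The step process $A_t=\sum_{k\ge1:\,T_k\le t}(X_k-Y_k)$ satisfies $M_{T_k}-A_{T_k}=Y_k$. Hence $|M_t-A_t|\le r+\varepsilon$ for all $t$, and

$$W_n\le2n(r+\varepsilon)+\sum_{k\ge1:\,T_k\le\tau}\alpha_k. \tag{3.8}$$

Define

$$Z_k=e^{\lambda(\alpha_1+\dots+\alpha_k)}\,U(Y_k,L-H_{T_k})\,1_{\{T_k<\infty\}}.$$

By (3.7), $Z_k=e^{\lambda(\alpha_1+\dots+\alpha_{k-1})}U(X_k,L-H_{T_k})1_{\{T_k<\infty\}}$ for $k\ge1$. Corollary 2.3 now shows that $(Z_k)$ is a nonnegative supermartingale with respect to $(\mathscr F_{T_k})$, with $Z_0=e^{\gamma L}$.

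On $\{W_n>w,\ H_\tau<L\}$, take the last $k$ with $T_k\le\tau$. Since $U\ge1$ for $l>0$, (3.8) gives $Z_k\ge\exp(\lambda w-2n\lambda(r+\varepsilon))$. Apply the maximal inequality for nonnegative supermartingales and let $\varepsilon\downarrow0$. This yields

$$P(W_n\ge w,\ H_\tau\le L)\le\exp\Big(-\lambda w+v+\frac v{\lambda r}+2n\lambda r\Big).$$

For $\lambda r=\sqrt{v/(2n)}$ the last two terms add up to $\sqrt{8nv}$, which by (3.1) is at most $2\sqrt{n\Lambda}=2\lambda\rho\sqrt n$. It remains to take $w=z+2\rho\sqrt n+u$. □

We can now prove the main result.

**Theorem 3.4.** *Let $M$ be a locally square integrable martingale with values in a separable Hilbert space and $M_0=0$. Let $\tau$ be a finite stopping time, $a\ge0$ and $z,L>0$, and let $B$ and $\rho$ be given by (1.2). Then*

(i) $P\big(M^*_\tau\ge z\text{ or }W_n\ge z+12\rho\sqrt n\text{ for some }n\ge1;\ H^a_\tau\le L\big)\le2B(z,L)$;

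(ii) $P\big(W_n\ge z+4\rho\sqrt{n-1}\text{ for some }n\ge1;\ H^a_\tau\le L\big)\le22B(z,L)$;

(iii) *for every $q>2$ there is a constant $C_q$, depending only on $q$, such that*

$$P(V_q\ge z,\ H^a_\tau\le L)\le C_q\min\Big\{1,\frac{2\sqrt{L+az}}z\Big\}\exp\Big(-\frac{z^2}{2L}\psi\Big(\frac{az}L\Big)\Big).$$

*For fixed $q$, the constant $C_q$ may be replaced by $22+o(1)$ as $I(z,L)\to\infty$, uniformly in all other data.*

**Proof.** We use the bound $\sum_{n\ge1}e^{-c\sqrt n}\le\int_0^\infty e^{-c\sqrt x}dx=2/c^2$.

(i) We may assume that $2B<1$. By Theorem 3.3 with $u=10\rho\sqrt n$, the events involving $W_n$ have total probability at most

$$e^{-I}\sum_{n\ge1}e^{-10\sqrt{n\Lambda}}\le\frac{0.02}\Lambda e^{-I}\le0.03B.$$

For the last step, note that $\Lambda\ge I>\log2$ if $\beta=1$, while $\Lambda>4$ and $\beta\ge2/\sqrt\Lambda$ otherwise. Now add the bound of Lemma 3.1(ii).

(ii) As in Lemma 3.2 we may assume that $\Lambda>3$. That lemma bounds the contribution of $n=1$ by $21B$. For $n\ge2$ we have $4\sqrt{n-1}\ge2\sqrt n+\sqrt{n-1}$. By Theorem 3.3 and (3.1), these $n$ together contribute at most

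$$e^{-I}\sum_{n\ge2}e^{-\sqrt{(n-1)\Lambda}}\le\frac2\Lambda e^{-I}\le B.$$

(iii) Suppose that $W_n\le z+4\rho\sqrt{n-1}$ for all $n$. Put $b_1=z$ and $b_{n+1}=4\rho(\sqrt n-\sqrt{n-1})\le4\rho/\sqrt n$. Let $d_1\ge\dots\ge d_m$ be the norms of the increments of $M$ along a partition, in decreasing order. Then $\sum_{i\le n}d_i\le W_n\le\sum_{i\le n}b_i$ for $n\le m$. Convexity and summation by parts give

$$\sum_{i\le m}(b_i^q-d_i^q)\ge q\sum_{i\le m}d_i^{q-1}(b_i-d_i)\ge0 .$$

With $c_q=\sum_{n\ge1}n^{-q/2}<\infty$, assertion (ii) therefore implies

$$P\big(V_q^q>z^q+c_q(4\rho)^q,\ H_\tau\le L\big)\le22B(z,L). \tag{3.9}$$

Put $\Lambda_q=16(2c_q)^{2/q}$ and $\eta=\frac12(\Lambda_q/\Lambda)^{q/2}$. Since $\rho^2=z^2/\Lambda$, we have $c_q(4\rho)^q=\eta z^q$.

Suppose first that $\Lambda\ge\Lambda_q$, so that $\eta\le1/2$. Let $z'=(1-\eta)z$ and let $\rho'\le\rho$ be the corresponding value of $\rho$. Then $(z')^q+c_q(4\rho')^q\le((1-\eta)^q+\eta)z^q<z^q$. By (3.9) at $z'$ and by (3.2),

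$$P(V_q\ge z,\ H_\tau\le L)\le22B(z',L)\le\frac{22\,e^{\eta\Lambda}}{1-\eta}\,B. \tag{3.10}$$

Here $\eta\Lambda=\frac12\Lambda_q(\Lambda_q/\Lambda)^{q/2-1}$. Because $q>2$, this is at most $\Lambda_q/2$ and tends to zero as $\Lambda\to\infty$. Since $\Lambda\ge I$, the last assertion of the theorem follows.

If $\Lambda<\Lambda_q$, then $B\ge2\Lambda_q^{-1/2}e^{-\Lambda_q}$ by (3.1). As $\Lambda_q\ge16$, the constant $C_q=\Lambda_q^{1/2}e^{\Lambda_q}$ serves in both cases. □

The three special cases of (1.1) listed by Dzhaparidze and van Zanten (2001, Corollary 3.4) carry over to the variation.

**Corollary 3.5.** *Let $M$ and $\tau$ be as in Theorem 3.4, and let $q>2$ and $z,L>0$.*

(i) *With $M^{\mathrm d}$ the purely discontinuous part of $M$,*

$$P\big(V_q\ge z,\ [M]_\tau+\langle M^{\mathrm d}\rangle_\tau\le L\big)\le C_q\min\{1,2\sqrt L/z\}\,e^{-z^2/(2L)}.$$

(ii) *For every $a\ge0$,*

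$$P(V_q\ge z)\le C_qB(z,L)+P(\langle M\rangle_\tau>L)+P\Big(\sup_{t\le\tau}|\Delta M_t|>a\Big).$$

(iii) *If $|\Delta M|\le a$, then $P(V_q\ge z,\ \langle M\rangle_\tau\le L)\le C_qB(z,L)$.*

**Proof.** For (i), take $a=0$ and note that $H^0=[M]+\langle M^{\mathrm d}\rangle$. For (ii) and (iii), note that $H^a_\tau=\langle M\rangle_\tau$ whenever no jump up to time $\tau$ exceeds $a$ in norm. □

## 4. Poisson and Brownian martingales

We finally test the results on the reference martingale $M=\Pi$ with $\tau=L$. It has no jumps larger than $a$, so $H^a_\tau=L$.

We use two known facts about Brownian motion on $[0,L]$. The first is Lévy's theorem that $V_2=\infty$ a.s.; see Taylor (1972). The second concerns the truncated variation

$$\mathrm{TV}^c=\sup\sum_i\big(|M_{t_i}-M_{t_{i-1}}|-c\big)_+,$$

where the supremum is over all partitions of $[0,L]$. Łochowski and Miłoś (2013, Theorem 1) proved that $c\,\mathrm{TV}^c\to L$ a.s. as $c\downarrow0$.

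**Theorem 4.1.** *Let $M=\Pi$ and $\tau=L$.*

(i) *If $a=0$, or if $a>0$ and $(L+az)/a^2$ is an integer, then $P(M_\tau\ge z)\ge B(z,L)/81$.*

(ii) *Let $a=0$. The inequality of Theorem 3.4(iii) fails for $q=2$ whatever the constant, and the best constant $C_q$ tends to infinity as $q\downarrow2$.*

(iii) *Let $a=0$. The factor 2 in (3.6) cannot be replaced by a smaller constant valid for all $n$ and $z$.*

**Proof.** (i) By (3.3), $P(\Pi_L\ge z)=e^{-I}J$, where $J=E(e^{-\lambda\Pi_{\sigma^2}}1_{\{\Pi_{\sigma^2}\ge0\}})$. If $a=0$, integrating the normal density over $[0,\min\{\sigma,1/\lambda\}]$ gives $J\ge e^{-1}\phi(1)\min\{1,\sigma/z\}$.

If $a>0$ and $m=\sigma^2/a^2$ is an integer, then $J=\sum_{j\ge0}e^{-\lambda aj}P(N_m=m+j)$. By Stirling's bound, $P(N_m=m)\ge1/(e\sqrt m)$. For $0\le j\le\sqrt m$,

$$\frac{P(N_m=m+j)}{P(N_m=m)}=\prod_{i=1}^j\frac1{1+i/m}\ge e^{-j(j+1)/(2m)}\ge e^{-1}.$$

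So each term with $j\le x:=\min\{\sqrt m,1/(\lambda a)\}$ is at least $e^{-3}m^{-1/2}$. Since $1+1/(\lambda a)\ge\sigma^2/(az)$, the number of these terms is at least $(1+x)/2\ge\frac12\sqrt m\min\{1,\sigma/z\}$. In both cases we obtain

$$J\ge\frac{\min\{1,\sigma/z\}}{2e^3}\ge\frac\beta{81}.$$

(ii) As $q\downarrow2$, $V_q$ increases to $V_2=\infty$. Hence $P(V_q\ge z)\to1$ for every $z$, whereas $B(z,L)\to0$ as $z\to\infty$.

(iii) Suppose that (3.6) holds with a factor $k\in(0,2)$, and let $k<k'<2$. Take $u=0$ and $z=n^{1/4}$. By the Borel–Cantelli lemma there is a finite random variable $C\ge0$ such that a.s. $W_n\le C+k'\sqrt{nL}$ for all $n$. Then, with $W_0=0$,

$$\mathrm{TV}^c\le\sup_{n\ge0}(W_n-nc)\le C+\frac{(k')^2L}{4c}.$$

This contradicts $c\,\mathrm{TV}^c\to L$. □

Theorems 3.4 and 4.1 together show that, for the parameters in Theorem 4.1(i), the largest possible probabilities of $\{V_q\ge z,\ H^a_\tau\le L\}$ and of $\{|M_\tau|\ge z,\ H^a_\tau\le L\}$ agree up to a factor depending only on $q>2$.
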